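# How Many Conflicts Can Opinion Regions Explain? A Sharp Bound in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflicts in a social network can be explained by giving each user a range of acceptable opinions, so that the ranges of friends overlap and those of opponents do not. Blohm, Chen, Gionis, and Neumann studied this model with intervals. They conjectured that three quarters of the edges of any signed graph can be explained, and they proposed using several opinion axes. We ask how far such a guarantee can go. For intervals, and for boxes of any fixed dimension, a counting argument shows that the worst case is only one half. For convex regions in the plane, we prove that it is exactly

$$\frac{6\sqrt3-7}{4}=0.8480\ldots$$

Every signed graph admits convex regions that explain this fraction of its edges. On large complete graphs whose edges are independently positive with probability $2-\sqrt3$, even arbitrary path-connected regions asymptotically do no better. In particular, the maximum edit distance of an $n$-vertex graph from the class of string graphs is $\big(\frac{11-6\sqrt3}{4}+o(1)\big)\binom n2$. The main ingredient is a sharp quadratic inequality for vertex-weighted planar graphs.

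## 1 Introduction

Interactions in a social network can be friendly or hostile, and a *signed graph* records this with a sign on each edge. A basic task is to find a model of the users' opinions that accounts for as many signs as possible. CORRELATION CLUSTERING [3] does so with disjoint groups. The BEST INTERVAL APPROXIMATION problem of Blohm et al. [4] is more flexible. It gives each vertex an interval, and it asks for overlapping intervals on positive edges and disjoint intervals on negative edges.

To interpret the fit of such a model, one should know how well it fits *arbitrary* data. Blohm et al. conjecture that intervals can always satisfy a $\frac34$-fraction of the edges [4, Section 5]. They also suggest moving to higher dimensions, since people can disagree along more than one axis.

In this paper, we combine these two questions. Intervals are the convex subsets of the line, so we ask what fraction of the edges convex opinion regions can always explain. In three dimensions they explain everything, because every graph is an intersection graph of convex sets in $\mathbb R^3$ [16]. On the line, the answer follows by counting. The difficult case is the plane, the setting of a two-axis political map.

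**Our results.** First, we observe that the $\frac34$ conjecture is false. The best guarantee is $\frac12$, both for intervals and for boxes of any fixed dimension. This follows from a standard union bound.

Second, as our main result, we give signed graphs on which no assignment of path-connected planar regions explains more than an $(\alpha+o(1))$-fraction of the edges, where $\alpha=(6\sqrt3-7)/4$. The graphs are complete, and each edge is positive independently with probability $2-\sqrt3$. The proof rests on a new inequality for planar graphs. We give an overview in Section 2.1.

Third, we show that this bound is tight. Convex regions in the plane explain an $\alpha$-fraction of the edges of every signed graph, complete or not. Together, the two bounds determine the asymptotic maximum edit distance from string graphs and from intersection graphs of planar convex sets (Section 2.2).

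We close with open questions in Section 3 and give the proofs in the appendices.

**Related work.** Intersection graphs of path-connected sets in the plane are the *string graphs* (see [5, Appendix A]). Pach and Tóth [13] proved that there are $2^{(3/4+o(1))\binom n2}$ of them. Their typical structure was described by Janson and Uzzell [5] and by Pach, Reed, and Yuditsky [12]. We use two tools from this literature. One is a representation theorem for convex sets, due to Kratochvíl and Kuběna [7] and also proved in [12]. The other is the use of the Hanani–Tutte theorem to rule out representations [13, 5].

The edit distance from hereditary graph classes has a general theory, developed by Alon and Stav [1], Balogh and Martin [2], and Marchant and Thomason [9]. It reduces the question to an infinite family of quadratic programs, which must then be solved for each class. See Kitaev and Martin [6] for a recent example. Combined with [13], this theory shows that planar regions explain a $(\frac78+o(1))$-fraction of uniformly random signs. Our results show that uniform signs are not the worst case. To our knowledge, the maximum edit distance from string graphs had not been determined.

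Our inequality is related to maximizing the spectral radius of a planar graph, which was solved for large graphs by Tait and Tobin [14] and for all orders by Liu, Ning, and Wang [8]. For large orders, the extremal graph there is an edge joined to a path. Our problem has a different normalization, and its optimum is attained on eight vertices. We use Lagrange conditions in the manner of Motzkin and Straus [11], together with the classical two-point rearrangement inequality.

**Preliminaries.** A signed graph $G=(V,E^+\cup E^-)$ is a simple graph with disjoint sets of positive and negative edges. We write $m=|E^+|+|E^-|$ and $G^+=(V,E^+)$. The *intersection graph* of sets $(R_v)_{v\in V}$ joins $u$ and $v$ when $R_u\cap R_v\ne\emptyset$. For a graph $H$ and a class $\mathcal H$, we let $\mathrm{dist}(H,\mathcal H)$ be the least number of edge insertions and deletions that turn $H$ into a member of $\mathcal H$. Throughout,

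$$\alpha=\frac{6\sqrt3-7}{4},\qquad \beta=1-\alpha=\frac{11-6\sqrt3}{4}=0.1519\ldots$$

## 2 Problem Definition and Theoretical Results

We now define the problem and state our results. Let $\mathcal F$ be a family of non-empty sets, called *regions*.

**Problem 2.1** (BEST REGION APPROXIMATION)**.** Given a signed graph $G$, choose regions $\mathcal R=(R_v)_{v\in V}$ from $\mathcal F$ that maximize

$$\mathsf{agree}(G,\mathcal R)=\big|\{uv\in E^+:R_u\cap R_v\neq\emptyset\}\big|+\big|\{uv\in E^-:R_u\cap R_v=\emptyset\}\big|.$$

When $\mathcal F$ consists of all intervals, this is BEST INTERVAL APPROXIMATION. The *guarantee* of $\mathcal F$ is the largest $c$ such that every signed graph has a solution with agreement at least $cm$.

*Intervals and boxes.* A *box* in $\mathbb R^d$ is a product of $d$ intervals. Making all boxes equal satisfies $E^+$, and making them pairwise disjoint satisfies $E^-$. So the guarantee is at least $\frac12$, and for fixed $d$ it is no larger.

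**Proposition 2.2.** *For all $n\ge2$ and $d\ge1$, there is a complete signed graph on $n$ vertices on which every assignment of boxes in $\mathbb R^d$ has agreement at most*

$$\left(\frac12+2\sqrt{\frac{d\ln(2n)}{n-1}}\right)\binom n2 .$$

*Complete graphs and edit distance.* Let $\mathcal S$ be the class of string graphs. If $G$ is complete, then the best agreement achievable with path-connected planar regions is $\binom n2-\mathrm{dist}(G^+,\mathcal S)$. A hard instance is therefore a graph that is far from every string graph.

### 2.1 The limit of planar regions

Our main result allows regions of any shape, as long as each is path-connected.

**Theorem 2.3.** *Fix $\varepsilon>0$. Let $G$ be the complete signed graph on $n$ vertices in which each edge is positive independently with probability $2-\sqrt3$. With probability tending to $1$ as $n\to\infty$, every assignment $\mathcal R$ of path-connected subsets of the plane satisfies*

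$$\mathsf{agree}(G,\mathcal R)\le(\alpha+\varepsilon)\binom n2 .$$

We prove this in Appendix B. The theory of edit distance and the Hanani–Tutte theorem leave only one competitive kind of solution. It splits the vertices into groups, with all regions in a group overlapping each other. The pairs of groups that interact must form a planar graph, and between such pairs all signs can be satisfied. It remains to optimize over all planar graphs and all group sizes, which is the content of the next theorem.

**Theorem 2.4.** *For every simple planar graph $\Gamma$ and all non-negative vertex weights $x_i$,*

$$2\sum_{ij\in E(\Gamma)}x_ix_j\;\le\;\sqrt3\,\sum_i x_i^2+\frac{\sqrt3}{4}\Big(\sum_i x_i\Big)^2 .$$

Let $\Gamma^*$ be the *triakis tetrahedron*, obtained from $K_4$ by adding a vertex of degree three in each face. Give weight $1+\sqrt3$ to the four original vertices and weight $1$ to the four new ones. Both sides then equal $72+48\sqrt3$, so the inequality is sharp.

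We prove Theorem 2.4 in Appendix A. We first show that, for any weights, some optimal planar graph is built from $K_4$ by inserting vertices into faces in order of decreasing weight. Further exchanges leave three families of graphs. We handle them with a dual certificate, a summation of the Lagrange conditions, and a Fourier estimate, respectively.

### 2.2 A matching construction with convex regions

The equality case of Theorem 2.4 gives a solution for every instance.

**Theorem 2.5.** *Every signed graph with $m$ edges has an assignment of convex subsets of the plane with agreement at least $\alpha m$.*

We map the vertices independently to $\Gamma^*$, with probabilities proportional to the weights above. For these weights, positive and negative edges fail with the same probability $\beta$. The details are in Appendix C. Since convex sets are path-connected, Theorems 2.3 and 2.5 imply the following.

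**Corollary 2.6.** *In the plane, both the convex sets and the path-connected sets have guarantee exactly $\alpha$. If $\mathcal H$ is the class of string graphs, or the class of intersection graphs of planar convex sets, then*

$$\max_{|V(H)|=n}\mathrm{dist}(H,\mathcal H)=\left(\frac{11-6\sqrt3}{4}+o(1)\right)\binom n2 .$$

## 3 Conclusion

The guarantee of convex opinion regions is $\frac12$ on the line, $(6\sqrt3-7)/4$ in the plane, and $1$ in higher dimensions. In the plane, relaxing convexity to path-connectedness does not improve it.

From a theoretical point of view, it would be interesting to determine the worst case for every prescribed fraction of positive edges, and on surfaces other than the plane.

From a modeling point of view, an agreement of $84\%$ with unrestricted planar convex regions is no evidence of structure, since every signed graph achieves it. However, the regions behind Theorem 2.5 may be polygons with many sides. The precise trade-off between the number of sides, the number of vertices, and the agreement remains open.

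## A An Inequality for Planar Graphs

In this section, we prove Theorem 2.4. Edge $ij$ has weight $x_ix_j$, and $\mathrm{wt}(\Gamma)$ is the total edge weight. A planar graph on $\{1,\dots,n\}$ is *optimal* for $x$ if it maximizes $\mathrm{wt}$ among all planar graphs on these vertices.

In Sections A.1 and A.2, we assume $n\ge4$ and $x_1>\dots>x_n>0$. An optimal graph is then edge-maximal, so we regard it as a triangulation of the sphere.

### A.1 Fillings

To *insert* a vertex into a triangular face is to place it inside and join it to the three corners. A *filling* of a triangle is the result of zero or more successive insertions inside it. Its *value* is the total weight of the edges that have an inserted endpoint. The *first vertex* of a non-empty filling is the one inserted first.

A filling can be moved to another triangular face by matching up the corners. If no corner becomes lighter, its value does not decrease. If, in addition, the filling is non-empty and some corner becomes heavier, its value strictly increases, since the first vertex is adjacent to all three corners.

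We also need a way to combine two fillings.

**Lemma A.1.** *Consider fillings of triangles $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$ with disjoint interiors. Let $c_i$ be the heavier and $d_i$ the lighter of $a_i,b_i$, with $c_i=d_i=a_i$ if $a_i=b_i$. The inserted vertices can be redistributed into fillings of $(c_1,c_2,c_3)$ and $(d_1,d_2,d_3)$ without decreasing the total value.*

*Proof.* We label positions in a filling by words over $\{1,2,3\}$, called addresses. The outer triangle has the empty address. A vertex inserted into the triangle with address $\sigma$ also gets address $\sigma$. The new triangle in which it replaces the $i$-th corner gets address $\sigma i$.

A filling is thus an assignment of vertices to a finite prefix-closed set of addresses. When it is inserted, the vertex at $\sigma$ is joined to three positions that depend only on $\sigma$. Each of them is an outer corner or a proper prefix of $\sigma$. Give weight zero to unused addresses. The value is then a sum of products of weights over a fixed set of pairs of positions.

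At each address used by either filling, give the heavier vertex to the first new filling. Give the other vertex, if there is one, to the second. The new address sets are the union and the intersection of the old ones, so they are prefix-closed. For each pair of positions, we have

$$rs+r's'\le\max(r,r')\max(s,s')+\min(r,r')\min(s,s'),$$

where $r,s$ and $r',s'$ are the weights in the two old fillings. Summing proves the lemma. $\square$

### A.2 Structural lemmas

**Lemma A.2.** *Every optimal graph $\Gamma$ is obtained from the complete graph on $\{1,2,3,4\}$ by inserting the vertices $5,\dots,n$ in this order.*

*Proof.* We use downward induction on $v$. Suppose that the subgraph $T$ induced by $\{1,\dots,v\}$ is a triangulation, and that $\Gamma$ arises from $T$ by inserting $v+1,\dots,n$ in order. This holds for $v=n$. For $v\ge5$, it suffices to show that $v$ has degree three in $T$.

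Each face of $T$ carries a possibly empty filling. The vertex $v$ is the lightest in $T$, and it is heavier than every vertex in these fillings. Suppose that its degree in $T$ is at least four, and let $Z$ be the cycle formed by its neighbors in their order around $v$.

*Case 1: $Z$ has no chord.* Let $a$ be the lightest vertex of $Z$, and let $b,b'$ be its neighbors on $Z$. They are non-adjacent, so we may replace the edge $va$ by $bb'$. This gains $x_bx_{b'}-x_vx_a>0$.

Move the filling of $(v,a,b)$ to the new face $(b',a,b)$, and the filling of $(v,a,b')$ to the new face $(v,b,b')$. No corner becomes lighter. Hence $\mathrm{wt}$ increases, a contradiction.

*Case 2: $Z$ has a chord $bb'$.* The triangle $bb'v$ divides the sphere into two discs $X$ and $Y$, each with a vertex of $T$ in its interior. Let $(b,b',c)$ be the face of $T$ in $X$ at the edge $bb'$. Let $(b,e,v)$ and $(b',e',v)$ be the faces of $T$ in $Y$ at the edges $bv$ and $b'v$. Then $c$ is interior to $X$, while $e$ and $e'$, which may coincide, are interior to $Y$.

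In $\Gamma$, exchange the contents of the disc $Y$ and of the face $(b,b',c)$. Match $b$ with $b$, $b'$ with $b'$, and $v$ with $c$. The result is again a simple planar graph.

The edges of $T$ from $v$ into the interior of $Y$ now start at $c$. Since $ve$ is one of them, they gain at least $(x_c-x_v)x_e>0$. No filling of a face of $T$ in $Y$ loses value. If $(b,b',c)$ was empty, this contradicts optimality.

Otherwise, let $g$ be the first vertex of its filling. The edge $cg$ becomes $vg$ and loses $(x_c-x_v)x_g$. This is less than the gain above, because $x_g<x_e$. The filling of $(b,b',g)$ keeps its value. The only remaining possible losses are in the fillings of $(b,g,c)$ and $(b',g,c)$.

The exchange replaces the pair of triangles

$$(b,e,v),\ (b,g,c)\qquad\text{by}\qquad(b,e,c),\ (b,g,v).$$

Since $x_e>x_g$ and $x_c>x_v$, these are exactly the heavier and lighter triples of Lemma A.1. We can therefore refill the two new triangles so that their total value is at least that of the two old ones. We do the same for the pair $(b',e',v)$, $(b',g,c)$. The four triangles have disjoint interiors, so the two operations do not interfere. Again $\mathrm{wt}$ strictly increases, a contradiction. $\square$

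We call the four faces $123$, $124$, $134$, $234$ of the initial $K_4$ the *base faces*.

**Lemma A.3.** *Every optimal graph has one of the following types.*

- **(I)** *All four base faces have non-empty fillings.*
- **(II)** *Exactly the base faces $123$, $124$, $134$ have non-empty fillings, and vertex $1$ is adjacent to all other vertices.*
- **(III)** *Each of the vertices $1$ and $2$ is adjacent to all other vertices.*

*Proof.* Say that a triple of vertices *dominates* a different triple if, after sorting both by weight, each of its entries is at least as heavy as the corresponding entry. An empty base face cannot dominate a triangle into which a vertex was inserted. Otherwise, moving that triangle's filling to the empty face would increase $\mathrm{wt}$.

Suppose that some base face is empty. The other three base faces all dominate $234$, so $234$ is empty. It dominates every other triple avoiding $1$. Thus every insertion was into a triangle with corner $1$, and vertex $1$ is adjacent to all others.

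If $134$ is non-empty, then so are $123$ and $124$, which dominate it. This is type (II). If $134$ is empty, note that it dominates every other triple avoiding $2$. Every insertion was then into a triangle with corner $2$, which gives type (III). $\square$

### A.3 Proof of Theorem 2.4

Put $t=\sqrt3$ and

$$Q(\Gamma,x)=2\,\mathrm{wt}(\Gamma)-t\sum_ix_i^2 .$$

By homogeneity, we must show that $Q\le t/4$ when $\sum_i x_i=1$.

Suppose that this fails for some number of vertices. Among planar graphs with that many vertices and non-negative weights summing to one, choose a pair maximizing $Q$. Call the maximum $\lambda$, so $\lambda>t/4$. Delete the vertices of weight zero, and label the rest so that $x_1\ge\dots\ge x_n>0$. The case $n\le3$ is covered by the estimate for type (III) below.

For $n\ge4$, approximate $x$ by strictly decreasing positive vectors. There are finitely many graphs on $n$ vertices, so one graph is optimal along a subsequence. By continuity, it is optimal for $x$. We may therefore assume that $\Gamma$ has the structure in Lemmas A.2 and A.3.

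As $x$ is a maximizer with positive entries, the Lagrange conditions say that $\sum_{j\in N(i)}x_j-tx_i$ does not depend on $i$. Multiplying by $x_i$ and summing shows that its value is $\lambda$. Setting $y=x/\lambda$, we obtain

$$\sum_{j\in N(i)}y_j=1+ty_i\quad\text{for all }i,\qquad\qquad S:=\sum_iy_i<\frac4t. \tag{1}$$

We derive a contradiction for each type.

**Type (I).** Let $B$ be the adjacency matrix of $\Gamma$ minus $t$ times the identity, so that $By=\mathbf 1$. Put

$$\xi=1-\frac1t,\qquad\eta=\frac2t-1 .$$

Define $z$ to be $\xi$ on $\{1,2,3,4\}$, $\eta$ on the first vertices of the four base fillings, and zero elsewhere.

At the vertices $1,\dots,4$, we have $(Bz)_i=3\xi+3\eta-t\xi=1$. At the four first vertices, we have $(Bz)_i=3\xi-t\eta=1$. Every other vertex lies inside a face of the subgraph induced by these eight vertices. The corners of such a face have $z$-values $\xi,\xi,\eta>0$, so there $(Bz)_i\le2\xi+\eta=1$. Hence

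$$\frac4t=\sum_iz_i=z^{\mathsf T}By=y^{\mathsf T}Bz\le S,$$

contradicting (1).

**Type (II).** Put $a=y_1$ and $h=1-a$. Equation (1) at vertex $1$ reads $S-a=1+ta$. With $S<4/t$, this gives

$$(3+t)a<4-t,\qquad\text{and hence}\qquad a<\tfrac12<h. \tag{2}$$

At every other vertex, (1) becomes

$$\sum_{j\in N(i)\setminus\{1\}}y_j=h+ty_i. \tag{3}$$

We split these vertices into four layers.

- $L_0=\{2,3,4\}$ is a triangle.
- $L_1$ consists of the first vertices of the three non-empty base fillings. It is independent. Each of its vertices has two neighbors in $L_0$, and each vertex of $L_0$ has two neighbors in $L_1$.
- All remaining vertices are adjacent to $1$, so they lie in the six triangles $(1,u,v)$ with $u\in L_0$ adjacent to $v\in L_1$. Let $L_2$ consist of the first vertices of the non-empty fillings of these triangles. It is independent, and each of its vertices has exactly one neighbor in $L_0$ and one in $L_1$.
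- $L_3$ consists of the rest. Each of its vertices lies in a triangle whose corners are $1$, a vertex of $L_0\cup L_1$, and a vertex of $L_2$. So it has at most one neighbor in $L_0\cup L_1$ and at most one in $L_2$.

Let $A_k$ be the total $y$-weight of $L_k$. For $k=0,1$, let $D_k$ be the total $y$-weight of the vertices in $L_3$ with a neighbor in $L_k$. Then $D_0+D_1\le A_3$. Put $s=1-A_0$.

The equation at vertex $1$, and the sums of (3) over $L_0$ and over $L_1$, are

$$A_0+A_1+A_2+A_3=1+ta, \tag{4}$$

$$2A_0+2A_1+A_2+D_0=3h+tA_0, \tag{5}$$

$$2A_0+A_2+D_1=3h+tA_1. \tag{6}$$

Subtracting (6) from (5) gives

$$(2+t)A_1=tA_0+D_1-D_0. \tag{7}$$

Subtracting (4) from (5) and using (2) gives

$$A_1=(t-1)A_0+2-(3+t)a+A_3-D_0>(t-1)A_0+(t-2)+(A_3-D_0). \tag{8}$$

*Step 1: $A_0<1$ and $A_1+A_3<\frac12+s$.* Multiply (8) by $2+t$ and compare with (7). We use $(2+t)(t-1)=t+1$, $(2+t)(t-2)=-1$, and $D_1\le A_3-D_0$. This yields

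$$s>D_0-D_1+(2+t)(A_3-D_0)\ge D_0+(1+t)(A_3-D_0)\ge A_3\ge0 .$$

In particular, $A_0<1$ and $D_1<s$. Now (7) gives $(2+t)A_1\le t(1-s)+s\le t$. So $A_1<\frac12$, and the claim follows.

*Step 2: $tA_2>\frac12+s$.* From (8), we have $A_1>2t-3-(t-1)s+D_1$. Substituting this into (6) and using $h>\frac12$, we get

$$A_2=3h+tA_1-2(1-s)-D_1>\tfrac{11}2-3t+(t-1)s+(t-1)D_1 .$$

Therefore $tA_2>\frac{11}{2}t-9+(3-t)s$. This exceeds $\frac12+s$, since $\frac{11}2t>9.52$, $3-t>1$, and $s>0$.

*Step 3: $tA_2\le A_1+A_3$.* For $i\in L_2$, let $u(i)\in L_0$ and $v(i)\in L_1$ be its neighbors in those layers. Summing (3) over $L_2$ gives

$$tA_2\le A_3+\sum_{i\in L_2}\big(y_{u(i)}+y_{v(i)}-h\big).$$

Fix $v\in L_1$. At most two terms have $v(i)=v$, and we claim that their sum is at most $y_v$. This is clear if there are none. If there is one, it follows from $y_{u(i)}\le a<h$. If there are two, they involve distinct $u,u'\in L_0$. The third vertex of $L_0$ is at least as heavy as $v$, so

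$$y_u+y_{u'}+y_v\le A_0<1<2h .$$

Thus $y_u+y_{u'}+2y_v-2h<y_v$. Summing over $v\in L_1$ completes the step.

Steps 1–3 contradict each other.

**Type (III).** The graph $\Gamma-\{1,2\}$ has no vertex of degree at least three, since that would give a $K_{3,3}$ in $\Gamma$. It has no cycle, since that would give a $K_5$ minor. So $\Gamma$ is a subgraph of the join of the edge $12$ with a path. The same is true when $n\le3$, after adding vertices of weight zero if needed.

Let $s=x_1+x_2$, and let $r_1,r_2,\dots$ be the $x$-weights in their order along the path. The function $\hat r(\theta)=\sum_jr_je^{\mathrm ij\theta}$ satisfies $|\hat r|\le1-s$. On $[-\pi,\pi]$, the function $2\cos\theta-t$ is positive only when $|\theta|<\pi/6$. By Parseval's identity,

$$2\sum_jr_jr_{j+1}-t\sum_jr_j^2=\frac1{2\pi}\int_{-\pi}^{\pi}(2\cos\theta-t)\,|\hat r(\theta)|^2\,d\theta\le\Big(\frac1\pi-\frac{\sqrt3}6\Big)(1-s)^2\le0.03\,(1-s)^2 .$$

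Also,

$$2x_1x_2-t(x_1^2+x_2^2)\le-\frac{t-1}2\,s^2\le-0.366\,s^2 .$$

The edges between $\{1,2\}$ and the path contribute at most $2s(1-s)$ to $Q$. In total,

$$Q\le0.03+1.94\,s-2.336\,s^2\le0.03+\frac{0.97^2}{2.336}<0.433<\frac{\sqrt3}4 .$$

This contradicts $\lambda>t/4$ and completes the proof. $\square$

## B The Limit of Planar Regions

In this section, we prove Theorem 2.3.

### B.1 Tools from the theory of edit distance

A *colored regularity graph* (CRG) is a non-empty complete graph $K$ whose vertices are white or black and whose edges are white, black, or gray. A graph $H$ *embeds* in $K$ if $V(H)$ can be split into possibly empty parts, indexed by $V(K)$, such that:

- parts at white vertices are independent sets, and parts at black vertices are cliques;
- two parts joined by a white edge have no edges between them, and two parts joined by a black edge have all edges between them.

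Gray edges impose no condition.

For $p\in(0,1)$, let $M$ be the symmetric matrix indexed by $V(K)$ whose entries are $p$ for white, $1-p$ for black, and $0$ for gray. Diagonal entries use the vertex colors. Define

$$g_K(p)=\min\Big\{x^{\mathsf T}Mx:\ x\ge0,\ \textstyle\sum_ix_i=1\Big\}.$$

We call $K$ a *$p$-core* if every CRG obtained by deleting some of its vertices has a strictly larger value of $g(p)$. We use the following two published results, which are also stated in [10, Section 2.3 and Theorem 12].

**Theorem B.1** (Alon and Stav [1]; Balogh and Martin [2])**.** *Let $\mathcal H$ be a graph class that is closed under induced subgraphs and contains graphs of every order. Then*

$$\lim_{n\to\infty}\frac{\mathbb E\,\mathrm{dist}(G(n,p),\mathcal H)}{\binom n2}=\inf_Kg_K(p),$$

*where $K$ ranges over the CRGs such that every graph embedding in $K$ belongs to $\mathcal H$.*

**Theorem B.2** (Marchant and Thomason [9])**.** *If $p<\frac12$, then a $p$-core has no black edges, and every edge at a white vertex is gray.*

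### B.2 Structural lemmas

The first lemma is the standard obstruction for string graphs [13, 5], in the form we need. Two edges are *independent* if they share no endpoint.

**Lemma B.3.** *Let $\Lambda$ be a non-planar graph, and let $H$ be a graph with $V(\Lambda)\subseteq V(H)$. Suppose that each edge $e=uv$ of $\Lambda$ has an associated $u$–$v$ path $P_e$ in $H$. Suppose also that, for independent edges $e$ and $f$, the paths $P_e$ and $P_f$ are vertex-disjoint and no edge of $H$ joins them. Then $H\notin\mathcal S$.*

*Proof.* Suppose that $H$ is represented by path-connected sets $R_v$. Choose a point in $R_v$ for each $v\in V(\Lambda)$. For each edge $e=uv$, join the two chosen points by a curve in the union of the regions along $P_e$. This is possible because that union is path-connected.

The curves of independent edges are disjoint and compact, so they are at positive distance. A small perturbation gives a polygonal drawing of $\Lambda$ in general position in which independent edges do not cross. The Hanani–Tutte theorem [15] says that a graph is planar if it has a drawing in which every two independent edges cross an even number of times. So $\Lambda$ is planar, a contradiction. $\square$

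**Lemma B.4.** *Let $p<\frac12$, and let $K$ be a $p$-core in which only string graphs embed. Then one of the following holds.*

1. *$K$ has exactly one white vertex and at most two black vertices.*
2. *All vertices of $K$ are black, and its gray edges form a planar graph.*

*Proof.* By Theorem B.2, $K$ has no black edges, and all edges at white vertices are gray. We apply Lemma B.3 three times.

If $K$ has two white vertices, then every bipartite graph embeds in it. This includes $K_5$ with each edge subdivided once, which is not a string graph by Lemma B.3.

Suppose that $K$ has a white vertex and three black vertices. Form $H$ from an independent set $\{a_1,a_2,a_3\}$ and three disjoint cliques $\{b_j,b_{j1},b_{j2},b_{j3}\}$, $j=1,2,3$, by adding the nine edges $a_ib_{ji}$. Then $H$ embeds in $K$. The paths $a_i,b_{ji},b_j$ satisfy Lemma B.3 for $\Lambda=K_{3,3}$, a contradiction.

Finally, suppose that all vertices are black, and let $\Gamma$ be the graph of gray edges. For each vertex $v$, take a clique consisting of $v$ and one vertex $(v,e)$ for each edge $e$ of $\Gamma$ at $v$. For each edge $e=uv$ of $\Gamma$, join $(u,e)$ to $(v,e)$. This graph embeds in $K$. If $\Gamma$ were non-planar, the paths $u,(u,e),(v,e),v$ would satisfy Lemma B.3 for $\Lambda=\Gamma$. Hence $\Gamma$ is planar. $\square$

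### B.3 Proof of Theorem 2.3

Set $p=2-\sqrt3$, and note that $1-2p=\sqrt3\,p$. Let $K$ be a CRG in which only string graphs embed. We show that $g_K(p)\ge\beta$.

Deleting vertices of $K$ cannot decrease $g(p)$ and cannot allow new graphs to embed. By passing to a smallest sub-CRG with the same value, we may assume that $K$ is a $p$-core. Let $x\ge0$ with $\sum_i x_i=1$.

In the first case of Lemma B.4, we discard the non-negative off-diagonal terms and apply the Cauchy–Schwarz inequality:

$$x^{\mathsf T}Mx\ge\Big(\frac1p+\frac2{1-p}\Big)^{-1}=\frac1{3+2\sqrt3}>0.154>\beta .$$

In the second case, let $\Gamma$ be the planar graph of gray edges. All other edges are white. Theorem 2.4 gives

$$x^{\mathsf T}Mx=p+(1-2p)\sum_ix_i^2-2p\sum_{ij\in E(\Gamma)}x_ix_j\ge p\Big(1-\frac{\sqrt3}4\Big)=\beta .$$

The class $\mathcal S$ satisfies the assumptions of Theorem B.1, and $G^+$ is distributed as $G(n,p)$. Therefore

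$$\mathbb E\,\mathrm{dist}(G^+,\mathcal S)\ge(\beta-o(1))\binom n2 .$$

Changing one sign changes this distance by at most one. By the bounded differences inequality, the distance is at least $(\beta-\varepsilon)\binom n2$ with probability tending to $1$. Every assignment of path-connected regions violates at least $\mathrm{dist}(G^+,\mathcal S)$ edges, so the theorem follows. $\square$

## C Convex Regions and Boxes

### C.1 Proof of Theorem 2.5

We use the following representation theorem.

**Theorem C.1** ([7]; [12, Theorem 9])**.** *Let $\Gamma$ be a planar graph. Suppose that the vertices of a graph $H$ are partitioned into cliques indexed by $V(\Gamma)$, and that edges between different cliques occur only when their indices are adjacent in $\Gamma$. Then $H$ is the intersection graph of convex sets in the plane.*

Map the vertices of $G$ independently to the triakis tetrahedron $\Gamma^*$. Choose each vertex of the original $K_4$ with probability $\kappa$ and each vertex of degree three with probability $\mu$, where

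$$\kappa=\frac{\sqrt3-1}4,\qquad\mu=\frac{2-\sqrt3}4,\qquad4\kappa+4\mu=1 .$$

Define a graph $H$ on $V$ as follows. Join $u$ and $v$ if they have the same image, or if their images are adjacent and $uv\in E^+$. By Theorem C.1, applied to the part of $\Gamma^*$ that is used, $H$ is the intersection graph of planar convex sets.

A negative edge is violated exactly when its endpoints have the same image. This has probability

$$4\kappa^2+4\mu^2=\frac{(4-2\sqrt3)+(7-4\sqrt3)}4=\beta .$$

A positive edge is violated exactly when its endpoints have distinct, non-adjacent images. In $\Gamma^*$, the vertices of degree three are pairwise non-adjacent, and each misses exactly one vertex of the $K_4$. So the probability is

$$8\kappa\mu+12\mu^2=\frac{2(3\sqrt3-5)+3(7-4\sqrt3)}4=\beta .$$

The expected agreement is $(1-\beta)m=\alpha m$, and some outcome achieves at least this value. $\square$

### C.2 Proof of Proposition 2.2

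Any $n$ intervals can be replaced by closed bounded intervals with the same intersection graph. To do so, pick a point in each interval and in each non-empty pairwise intersection, and shrink each interval to the convex hull of the chosen points it contains. Only the order of the endpoints then matters, so we may take them in $\{1,\dots,2n\}$.

Boxes intersect exactly when they intersect in every coordinate. Hence $n$ labeled boxes in $\mathbb R^d$ have at most $(2n)^{2nd}$ possible intersection graphs.

Choose all signs independently and uniformly, and put $\gamma=2\sqrt{d\ln(2n)/(n-1)}$. By Hoeffding's inequality, a fixed intersection graph agrees with more than $(\frac12+\gamma)\binom n2$ signs with probability at most

$$e^{-\gamma^2n(n-1)}=(2n)^{-4nd}.$$

A union bound over the intersection graphs leaves a choice of signs for which none of them does. $\square$
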